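# A Quadratic Threshold for Query Size in Exact Learning of GAV Schema Mappings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GAV (Global-As-View) schema mappings can be learned exactly, in polynomial time, from membership and equivalence queries. The algorithm, due to ten Cate, Dalmau, and Kolaitis, forms direct products of examples. To identify a mapping with $n$ atoms, it may therefore ask about databases with about $n^2$ facts, although any two inequivalent mappings of this size already differ on a database with at most $n$ facts.

We show that this overhead is necessary, up to a polylogarithmic factor, over every fixed source schema with a relation of arity at least two. Every efficient learner whose hypotheses are GAV mappings must, in the worst case, ask a membership query with $\Omega(n^2/\log^8 n)$ source facts, even if all counterexamples are minimal. If membership queries are limited to $n^{2-\epsilon}$ source facts, learning with GAV hypotheses takes time $2^{n^{\Omega(\epsilon)}}$. Over the same schemas, the algorithm's linear number of equivalence queries is also nearly optimal: an efficient learner needs $\Omega(n/\log^2 n)$ of them, even for a single constraint and with arbitrary hypotheses. All bounds apply to randomized learners, and none uses a complexity-theoretic assumption.

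**Keywords:** Schema mappings, exact learning, direct products, lower bounds

## 1. INTRODUCTION

A schema mapping describes how data organized under a source schema is to be translated into data under a target schema. When only the behavior of a mapping is available, for instance as executable code, recovering its specification is a learning problem. Ten Cate, Dalmau, and Kolaitis [11] studied this problem in Angluin's model of exact learning [1]. They proved that the class $\mathrm{GAV}(\mathbf S,\mathbf T)$ of GAV mappings between two fixed schemas is efficiently learnable with membership and equivalence queries. They also proved that both kinds of query are needed as soon as $\mathbf S$ has a relation of arity at least two. Their algorithm later became the basis of an implemented system [13].

In this setting, a membership query is a test: the learner builds a source database and has it examined by a user or by the code. The size of the test databases is thus a basic cost of learning. For a goal mapping with $n$ atoms, one might expect databases with $n$ facts to be enough, since any two inequivalent candidates differ on the left-hand side of one of their constraints. The algorithm of [11] uses larger tests. It generalizes from two examples by testing their direct product, which can have about $n^2$ facts, and only then discards the irrelevant facts. Could a better algorithm explore the product in small pieces, or avoid it altogether?

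We show that it could not. We measure a membership query by the number of its source facts. To rule out lower bounds caused by padding, we require counterexamples to be *minimal*, meaning that no source fact can be deleted from them. With minimal counterexamples, the algorithm of [11] asks membership queries of size at most $n^2$ (Proposition 2.1).

**THEOREM A.** *Let $\mathbf S$ contain a relation symbol of arity at least two, and let `alg` be an exact learning algorithm for $\mathrm{GAV}(\mathbf S,\mathbf T)$ whose hypotheses are GAV mappings. For all sufficiently large $n$, each of the following holds in some run with a goal of size at most $n$ and with minimal counterexamples.*

1. *If `alg` is efficient, then it asks a membership query of size $\Omega(n^2/\log^8 n)$.*
2. *For any fixed $0<\epsilon\le1$, `alg` either asks more than $n^{\epsilon/7}$ membership queries of size greater than $n^{2-\epsilon}$, or takes at least $2^{n^{\epsilon/7}}$ steps.*

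Hence the exponent 2 is optimal. No limit is placed on the size of the constraints that the learner may use in its hypotheses.

The other cost of the algorithm of [11] is its $O(n)$ equivalence queries. This too is nearly optimal, and it is so already for one constraint, that is, essentially for one conjunctive query.

**THEOREM B.** *Let $\mathbf S$ contain a relation symbol of arity at least two. Every efficient exact learning algorithm for the single-constraint mappings in $\mathrm{GAV}(\mathbf S,\mathbf T)$ asks, in the worst case, $\Omega(n/\log^2 n)$ equivalence queries on goals of size at most $n$. This holds even if hypotheses may be arbitrary sets of data examples.*

If the hypotheses are single constraints as well, and obey the same size limit as the membership queries, then the transition in Theorem A becomes sharper.

**THEOREM C.** *Let $\mathbf S$ contain a relation symbol of arity at least two. There is a constant $c>0$ with the following property. Suppose that an algorithm exactly learns the single-constraint mappings in $\mathrm{GAV}(\mathbf S,\mathbf T)$, that each of its hypotheses has at most one constraint, and that its hypotheses and membership queries have size at most $cn^2/\log^2 n$. Then it asks $2^{\Omega(\sqrt{n\log n})}$ queries in the worst case, even with minimal counterexamples.*

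The arity assumption is necessary in all three theorems. Over a unary source schema, a fixed finite list of membership queries identifies every GAV mapping [11, proof of Theorem 5.1].

Theorems A and C rest on one example. We construct two fixed digraphs, called *keys*, and a random digraph, called a *lock*, that always maps homomorphically to both keys. All three have $O(k^2\log k)$ arcs. The lock therefore maps to the product of the keys, which has $O(k^4)$ arcs and to which neither key maps. We show that this product is essentially the smallest digraph of its kind: if a fixed digraph has at most $k^4/4$ arcs and neither key maps to it, then the lock almost never maps to it. On small tests, the lock is thus indistinguishable from the disjunction of its keys.

## 2. PRELIMINARIES

### 2.1 Databases and schema mappings

**Instances and homomorphisms.** A *schema* is a nonempty finite set of relation symbols with positive arities. An *instance* is a finite set of facts, and its *size* is the number of its facts. We write $I\to I'$ if there is a homomorphism from $I$ to $I'$, and we write $\oplus$ for disjoint union. The *direct product* $I\times I'$ has the fact $R(\langle a_1,a_1'\rangle,\dots,\langle a_r,a_r'\rangle)$ whenever $R(\mathbf a)\in I$ and $R(\mathbf a')\in I'$. An instance maps to $I\times I'$ if and only if it maps to both factors. A connected instance maps to a disjoint union if and only if it maps to one of the summands.

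A *digraph* is an instance with one binary relation, whose facts we call *arcs*. In particular, digraphs have no isolated vertices. An *edge* is a pair of opposite arcs. The digraph $K_k$ has vertex set $[k]=\{1,\dots,k\}$ and an edge between every two distinct vertices. Logarithms are to base 2.

**GAV mappings.** Fix a source schema $\mathbf S$ and a target schema $\mathbf T$. A *GAV constraint* is a sentence $\forall\mathbf x(\phi\to\psi)$, where $\phi$ is a conjunction of $\mathbf S$-atoms and $\psi$ is a $\mathbf T$-atom whose variables occur in $\phi$. We identify $\phi$ with the instance formed by its atoms. A *GAV mapping* is a finite set of GAV constraints, and its *size* is the total number of atoms.

A *data example* is a pair $(I,J)$ of a source and a target instance. It is *positive* for a mapping $\mathcal M$ if it satisfies all constraints of $\mathcal M$, and *negative* otherwise. The *canonical universal solution* of $I$ is the set of target facts that the constraints derive from $I$. The example $(I,J)$ is positive exactly when $J$ contains this set.

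We say that $\mathcal M$ *fires* on $I$ if the left-hand side of one of its constraints maps to $I$. Equivalently, $(I,\emptyset)$ is negative for $\mathcal M$.

### 2.2 Exact learning

A learning algorithm receives a number $n$ and has oracle access to a *goal* mapping of size at most $n$. A *membership query* asks whether an example $(I,J)$ is positive for the goal; its *size* is the size of $I$. An *equivalence query* submits a hypothesis. It is answered by "yes" if the hypothesis is logically equivalent to the goal, and otherwise by a *counterexample*, that is, an example on which the two disagree. Except in Theorem B and Section 5, all hypotheses, including the final output, are GAV mappings.

The algorithm may be randomized. For every goal and every correct equivalence oracle, it must output a hypothesis equivalent to the goal with probability at least $1/2$. It is *efficient* if, at every moment of every run, the number of steps so far is bounded by a fixed polynomial in $n$ and the length of the longest counterexample received so far. Writing a query takes at least as many steps as its length. In [11], goals are measured in symbols rather than atoms. The two measures differ by at most a logarithmic factor and give the same notion of efficiency.

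A counterexample $(I,J)$ is *minimal* if no $(I',J)$ with $I'\subsetneq I$ is a counterexample. A minimal counterexample exists whenever any counterexample does. We call a counterexample *$m$-bounded* if it has the form $(I,\emptyset)$, where $I$ has at most $m$ facts and its values are named $1,2,\dots$. Its length is then polynomial in $m$. We tacitly fix such a naming for every instance that we construct.

The following upper bound is the result of [11], together with an observation about query size.

**PROPOSITION 2.1.** *For all $\mathbf S$ and $\mathbf T$, the algorithm of [11, Figure 1] efficiently learns $\mathrm{GAV}(\mathbf S,\mathbf T)$ with $O(n)$ equivalence queries. If all counterexamples are minimal, then its membership queries have size at most $n^2$.*

PROOF. The first statement is [11, Theorems 3.7 and 3.8]. Every constraint in a hypothesis of the algorithm is implied by the goal, and ceases to be so if an atom is deleted from its left-hand side $I'$ [11, Lemma 3.6]. Since some constraint of the goal maps homomorphically into it [11, Lemma 3.1], $I'$ is a homomorphic image of a left-hand side of the goal.

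Every counterexample $(I,J)$ is therefore negative for the goal and positive for the hypothesis, and it remains positive for the hypothesis when source facts are deleted. If it is minimal, then $I$ too is an image of a left-hand side of the goal. Thus $I$ and $I'$ have at most $n$ facts each. The source instance of every membership query of the algorithm is contained in such an $I$ or in such a product $I\times I'$. □

### 2.3 Related work

Generalizing by products and then deleting facts is a standard method. It is used for conjunctive queries in exact learning [10] and in PAC learning with membership queries [12]. In the form of least general generalizations, it was used earlier for Horn definitions [9]. We know of no earlier superlinear lower bound on the size of the membership queries needed for GAV mappings or conjunctive queries. Khardon's lower bounds for function-free Horn expressions [7] concern the number of queries. The general characterization in [5] concerns queries of polynomial size and does not distinguish between polynomials. Local membership queries [3] are restricted by their distance from sampled examples, which is a different requirement.

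The closest results are the two impossibility theorems of [11], which allow no membership queries and no equivalence queries, respectively. For the full class of GAV mappings, Theorems A and B extend these until they nearly meet Proposition 2.1. Bshouty et al. [4] give lower bounds on the number of equivalence queries for monotone DNF formulas. Those bounds grow with the number of terms, which corresponds to the number of constraints. For a single conjunctive query, ten Cate and Dalmau [10] show that membership queries suffice in the c-acyclic case, and that other queries cannot be characterized by finitely many examples. The latter fact does not bound the number of equivalence queries needed by a learner that knows $n$.

We borrow several ideas. The encoding of digraphs as constraints, and the use of a disjoint union of pairwise products in Lemma 4.4, come from [11, Section 4]. The case distinction in that lemma follows Angluin's approximate-fingerprint argument for DNF [2]; see also [6]. The counting in Lemmas 3.5 and 5.2 is in the style of lower bounds for universal graphs [8], and the triangle-free graph in Section 5 is a folklore construction. The main new ingredients are the lock with two keys and its use to make small membership queries uninformative.

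## 3. LOCKS AND KEYS

From now on, $R$ is a relation symbol of $\mathbf S$ of arity at least two, and $U$ is a relation symbol of $\mathbf T$.

### 3.1 Digraphs as constraints

For a digraph $G$, let $\widehat G$ be the source instance with a fact $R(x,y,\dots,y)$ for every arc $(x,y)$. For a source instance $I$, let $\mathrm{gr}(I)$ be the digraph of all pairs $(a,b)$ with $R(a,b,\dots,b)\in I$. Then $\widehat G\to I$ if and only if $G\to\mathrm{gr}(I)$. Also, $\widehat G\times\widehat{G'}=\widehat{G\times G'}$.

For a nonempty digraph $G$, let $\rho(G)$ be the GAV constraint

$$\forall\mathbf x,y,z\;\big(\widehat G(\mathbf x)\wedge R(y,z,\dots,z)\to U(y,\dots,y)\big),$$

where $\mathbf x$ lists the vertices of $G$ and $y,z$ are fresh. This constraint fires on $I$ if and only if $G\to\mathrm{gr}(I)$.

All our goals consist of constraints of this form. If such a goal does not fire on $I$, then the canonical universal solution of $I$ is empty. If it fires, then the solution consists of the facts $U(a,\dots,a)$ such that $a$ has an outgoing arc in $\mathrm{gr}(I)$. Hence the answer to a membership query $(I,J)$ is determined by a *verdict* on whether the goal fires on $I$.

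We shall need many homomorphically incomparable copies of our digraphs. We obtain them by attaching *tournaments*, that is, loopless digraphs with exactly one arc between every two distinct vertices. For a tournament $T$, let $T\Rightarrow G$ be $T\oplus G$ together with an arc from every vertex of $T$ to every vertex of $G$.

**LEMMA 3.1.**

1. *For $k\ge10$, there are at least $2^k$ pairwise non-isomorphic tournaments with $k$ vertices.*
2. *Let $G,G'$ be loopless digraphs with equally many vertices and equally many arcs. If every two distinct vertices of $G$ are joined by an arc, then every homomorphism $G\to G'$ is an isomorphism.*

PROOF. (1) The number of isomorphism types is at least $2^{k(k-1)/2}/k!$. This exceeds $2^{10}$ for $k=10$, and it is multiplied by $2^k/(k+1)\ge2$ when $k$ increases by one.

(2) The homomorphism is injective on vertices, because $G'$ has no loops. Hence it is injective on arcs, and so it is bijective on both. □

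### 3.2 The construction

Fix $k\ge10$ and a tournament $T$ with $k$ vertices.

**Keys.** Let $A$ be $K_k$ together with a vertex $s$ that has an arc to every vertex of $K_k$. Let $B$ be $K_k$ together with a vertex $t$ that has an arc from every vertex of $K_k$. The *keys* of $T$ are

$$A_T=(T\Rightarrow A)\qquad\text{and}\qquad B_T=(T\Rightarrow B).$$

A digraph is *$T$-keyless* if neither $A_T$ nor $B_T$ maps to it.

**LEMMA 3.2.** *Consider the keys of a family of pairwise non-isomorphic tournaments with $k$ vertices. Each key is connected. No key maps to a different key, or to a proper subinstance of itself.*

PROOF. Every two vertices of a key are joined by an arc, and all keys have $2k+1$ vertices and equally many arcs. By Lemma 3.1(2), it suffices to show that different keys are not isomorphic. The key $B_T$ has a vertex without outgoing arcs, and $A_T$ has none. In both keys, the vertices that lie on no edge induce a tournament with a unique sink, and deleting that sink leaves $T$. So the isomorphism type of a key determines both its kind and its tournament. □

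**The frame.** A *cell* is a pair $(i,j)\in[k]^2$, with *row* $i$ and *column* $j$. Two cells are *compatible* if their rows differ and their columns differ. A cell $(i,j)$ is *inner* if $i,j\ne1$, and it is a *band cell* if $|i-j|\le2$. There are $5k-6$ band cells, of which $5k-11$ are inner. Every row and every column contains at least three band cells.

Let $F$ be the digraph whose vertices are the band cells and two further vertices $s,t$, and which has

- an edge between every two compatible band cells,
- an arc from $s$ to every band cell outside column 1, and
- an arc to $t$ from every band cell outside row 1.

The *frame* is $F_T=(T\Rightarrow F)$. It has fewer than $6k$ vertices.

**The lock.** For an inner cell $c$, a *probe for $c$* is a new vertex attached to the frame. It has an arc from every vertex of $T$, an arc from $s$, an arc to $t$, and an edge to every band cell compatible with $c$.

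Let $N=\lceil25k\log k\rceil$. The *lock* $Q_T$ is the random digraph obtained from $F_T$ by performing the following step $N$ times independently. Choose an ordered pair $(c,c')$ of compatible inner cells uniformly at random, add a probe for $c$ and a probe for $c'$, and add an arc from the first probe to the second.

**LEMMA 3.3.** *Every outcome of $Q_T$ is connected, has $O(k\log k)$ vertices and $O(k^2\log k)$ arcs, and maps to both $A_T$ and $B_T$.*

PROOF. Connectedness and the size bounds are immediate. To map $Q_T$ to $A_T$, fix $T$ and $s$, send each band cell and each probe to its row, and send $t$ to the vertex $1$ of $K_k$. This preserves arcs, because compatible cells have different rows, and no cell or probe in row 1 has an arc to $t$. To map $Q_T$ to $B_T$, fix $T$ and $t$, use columns instead of rows, and send $s$ to $1$. □

The out-neighbors of $s$ occupy only $k-1$ columns, and so they contain no copy of $K_k$. The next lemma shows that identifying two probes from different columns is enough to create one. The same holds for the in-neighbors of $t$ and rows.

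Given a homomorphism $g:F_T\to X$, say that a vertex $x$ of $X$ *realizes* an inner cell $c$ if $g$ remains a homomorphism when a probe for $c$ is added to $F_T$ and sent to $x$.

**LEMMA 3.4.** *If $X$ is $T$-keyless and $g:F_T\to X$ is a homomorphism, then no vertex of $X$ realizes two different inner cells.*

PROOF. Suppose that $x$ realizes two different inner cells $(i,j)$ and $(i',j')$.

Assume first that $j\ne j'$. Choose a band cell $c_0=(i'',j)$ with $i''\notin\{i,i'\}$. It is compatible with $(i',j')$, so $X$ has an edge between $x$ and $g(c_0)$.

Delete rows $i,i''$ and columns $1,j$. Since $j\ne1$, there remain $k-2$ rows and $k-2$ columns. For $1\le l\le k-2$, let $c_l$ be the cell in the $l$-th remaining row and the $l$-th remaining column. Both coordinates of $c_l$ lie in $\{l,l+1,l+2\}$, so $c_l$ is a band cell. The cells $c_1,\dots,c_{k-2}$ are compatible with each other, with $c_0$, and with $(i,j)$. Therefore the list

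$$x,\ g(c_0),\ g(c_1),\ \dots,\ g(c_{k-2})$$

defines a homomorphism $K_k\to X$.

None of the cells involved lies in column 1, so $g(s)$ has an arc to every vertex in the list. Every vertex of $g(T)$ has an arc to $g(s)$ and to every vertex in the list. Hence $A_T\to X$, a contradiction.

If $j=j'$, then $i\ne i'$. The same argument, with rows and columns interchanged, gives a homomorphism from $K_k$ into the in-neighbors of $g(t)$. Hence $B_T\to X$, again a contradiction. □

**LEMMA 3.5.** *Let $X$ be a fixed $T$-keyless digraph.*

1. *If $X$ has at most $2k+1$ vertices, then no outcome of $Q_T$ maps to $X$.*
2. *If $X$ has at most $k^4/4$ arcs, then $\Pr[Q_T\to X]\le k^{-k}$.*

PROOF. (1) Under any homomorphism $g:F_T\to X$, the image of an inner band cell $c$ realizes $c$. By Lemma 3.4, these $5k-11>2k+1$ images are distinct. So even the frame does not map to $X$.

(2) The digraph $X$ has at most $k^4$ vertices, so there are at most $k^{24k}$ homomorphisms $g:F_T\to X$. Fix one of them. Call an ordered pair $(c,c')$ of compatible inner cells *available* if $X$ has an arc from a vertex realizing $c$ to a vertex realizing $c'$. By Lemma 3.4, each arc makes at most one pair available.

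The total number of pairs is $(k-1)^2(k-2)^2$, which is at least $k^4/2$ for $k\ge10$. So at most half of the pairs are available. The homomorphism $g$ extends to $Q_T$ only if all $N$ chosen pairs are available, which has probability at most $2^{-N}\le k^{-25k}$. A union bound over $g$ completes the proof. □

## 4. HARDNESS OF LEARNING WITH SMALL MEMBERSHIP QUERIES

In this section we prove Theorem A. It follows from a statement with explicit parameters.

**THEOREM 4.1.** *There is a constant $c_0\geq 1$ such that the following holds. Let $k\ge10$, $1\le w\le k$, $q\ge0$, $d\ge0$, and $n$ be integers with*

$$n\ge c_0w^3k^2\log k\qquad\text{and}\qquad 2^d(q+1)(w+1)2^{-w}<1/2.$$

*Call a membership query $(I,J)$ large if $\mathrm{gr}(I)$ has more than $k^4/4$ arcs. Every exact learning algorithm for $\mathrm{GAV}(\mathbf S,\mathbf T)$ has a run on input $n$, with minimal counterexamples, in which it*

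- *(a) asks more than $d$ large membership queries, or*
- *(b) asks more than $q$ queries, or*
- *(c) submits or outputs a hypothesis with at least $2^w$ constraints.*

*All counterexamples received before the first of these events are $n^2$-bounded.*

We first define a random goal. We then give answers to the learner's queries that do not depend on the goal and yet are correct with high probability.

### 4.1 The goal mapping

Let $b=w+1$. A *position* is a pair $(u,j)\in[w]\times[b]$, and the positions with the same $u$ form a *block*. Since $wb\le k(k+1)\le2^k$, Lemma 3.1 provides pairwise non-isomorphic tournaments $T_p$ with $k$ vertices, one for each position $p$. Write $A_p,B_p,Q_p$ for the keys and the lock of $T_p$.

Choose all locks $Q_p$, and uniformly random permutations $\pi_1,\dots,\pi_w$ of $[b]$, independently. The goal $\mathcal M$ has two kinds of constraints.

- For every two distinct positions $p,p'$ in the same block, it has the *guard* $\rho(B_p\oplus B_{p'})$.
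- For every $i\in[b]$, it has the *main constraint*
$$\rho\Big(\bigoplus_{p\in S_i}A_p\ \oplus\ \bigoplus_{p\notin S_i}Q_p\Big),\qquad\text{where } S_i=\{(u,\pi_u(i)):u\in[w]\}.$$

The sets $S_1,\dots,S_b$ partition the positions. There are $O(w^3)$ guards, each of size $O(k^2)$, and $b$ main constraints, each of size $O(w^2k^2\log k)$. We choose $c_0$ so that $\mathcal M$ always has size at most $c_0w^3k^2\log k\le n$. Every key occurs in $\mathcal M$, so all the keys together have at most $n$ arcs.

### 4.2 Answering membership queries

Call a source instance $I$ *obvious* if a guard fires on $I$, or if, for every position $p$, at least one of $A_p,B_p$ maps to $\mathrm{gr}(I)$. This property does not depend on the random choices.

**LEMMA 4.2.** *Let $I$ be a fixed source instance.*

1. *If $I$ is obvious, then $\mathcal M$ always fires on $I$.*
2. *If $I$ is not obvious and $\mathrm{gr}(I)$ has at most $k^4/4$ arcs, then $\mathcal M$ fires on $I$ with probability at most $k^{-k}\le2^{-w}$.*

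PROOF. Let $X=\mathrm{gr}(I)$.

(1) We may assume that no guard fires. Then each block has at most one position $p$ with $B_p\to X$. So there are at most $w$ positions $p$ with $A_p\not\to X$, and one of the $w+1$ disjoint sets $S_i$ contains none of them. By Lemma 3.3, every $Q_p$ maps to $X$. Hence the $i$-th main constraint fires.

(2) No guard fires, and $X$ is $T_p$-keyless for some position $p$. Every main constraint contains $A_p$ or $Q_p$. Thus $\mathcal M$ fires only if $Q_p\to X$, and Lemma 3.5(2) applies. □

### 4.3 Answering equivalence queries

For $z\in[b]^w$, let $G_z$ be the disjoint union of one key for each position: $B_p$ for the $w$ positions $p=(u,z_u)$, and $A_p$ for all other positions.

**LEMMA 4.3.** *For every $z$, every outcome of $\mathcal M$ fires on $\widehat{G_z}$ and on none of its proper subinstances.*

PROOF. The instance $\widehat{G_z}$ is obvious, so $\mathcal M$ fires on it. Let $X$ be obtained from $G_z$ by deleting one arc, say from the key at position $p$. By Lemma 3.2, the only keys that map to $X$ are its intact summands. Hence no guard fires on $\widehat X$, and $X$ is $T_p$-keyless.

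The lock $Q_p$ is connected, and each summand of $X$ has at most $2k+1$ vertices. By Lemma 3.5(1), $Q_p\not\to X$. So no main constraint fires on $\widehat X$ either. Every proper subinstance of $\widehat{G_z}$ is contained in some such $\widehat X$. □

**LEMMA 4.4.** *For every GAV mapping $\mathcal H$ with fewer than $2^w$ constraints, there is an instance $I_{\mathcal H}$ of size at most $n^2$, not depending on the random choices, such that $(I_{\mathcal H},\emptyset)$ is a minimal counterexample to $\mathcal H\equiv\mathcal M$ with probability at least $1-(w+1)2^{-w}$.*

PROOF. If $\mathcal H$ does not fire on some $\widehat{G_z}$, let $I_{\mathcal H}=\widehat{G_z}$. This instance has size at most $n$. Since $\mathcal H$ fires on none of its subinstances, Lemma 4.3 shows that it always gives a minimal counterexample.

Otherwise $\mathcal H$ fires on all $b^w$ instances $\widehat{G_z}$. Then it has a constraint whose left-hand side $I_0$ maps to $\widehat{G_z}$ for all $z$ in a set $Z$ with $|Z|>2^{-w}b^w$. Call a key *common* if it is a summand of $G_z$ for every $z\in Z$. Let $Y$ be the disjoint union of the common keys and of the products $K\times K'$, taken over all unordered pairs of distinct keys. All the keys together have at most $n$ arcs, so $Y$ has at most $n^2$ arcs.

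CLAIM 1: $\mathcal H$ fires on $\widehat Y$.

Let $C$ be a connected component of $I_0$. For every $z\in Z$, there is a summand $K$ of $G_z$ with $C\to\widehat K$. If $C$ maps to $\widehat K$ and $\widehat{K'}$ for two distinct keys, then $C\to\widehat{K\times K'}$. Otherwise the same key serves for all $z\in Z$, and it is common. In both cases $C\to\widehat Y$. Hence $I_0\to\widehat Y$.

CLAIM 2: $\mathcal M$ fires on $\widehat Y$ with probability at most $(w+1)2^{-w}$.

By Lemma 3.2, no key maps to the product of two distinct keys. So only common keys map to $Y$. Each block has at most one position $p$ for which $B_p$ is common, and therefore no guard fires.

Let $Z_u=\{z_u:z\in Z\}$ and $\zeta_u=|Z_u|/b$. The key $A_{(u,j)}$ is common if and only if $j\notin Z_u$. So the $i$-th main constraint can fire only if $\pi_u(i)\notin Z_u$ for every $u$. This event has probability $\prod_u(1-\zeta_u)$. We have

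$$\prod_u\zeta_u\ \ge\ \frac{|Z|}{b^w}\ >\ 2^{-w}\qquad\text{and}\qquad\prod_u\zeta_u(1-\zeta_u)\ \le\ 4^{-w}.$$

It follows that $\prod_u(1-\zeta_u)<2^{-w}$. Summing over the $w+1$ main constraints proves the claim.

Let $I_{\mathcal H}$ be an inclusion-minimal subinstance of $\widehat Y$ on which $\mathcal H$ fires. If $\mathcal M$ does not fire on $\widehat Y$, then it fires on no subinstance of $I_{\mathcal H}$, and $(I_{\mathcal H},\emptyset)$ is a minimal counterexample. □

### 4.4 The lower bound

PROOF OF THEOREM 4.1. Define a *script* of answers as follows. A membership query $(I,J)$ that is not large receives the verdict "fires" exactly when $I$ is obvious. A hypothesis $\mathcal H$ with fewer than $2^w$ constraints receives the answer $(I_{\mathcal H},\emptyset)$. A scripted verdict is *correct* if it is true of $\mathcal M$, and a scripted answer to a hypothesis is *correct* if it is a minimal counterexample. By Lemmas 4.2 and 4.4, the scripted answer to any fixed query is incorrect with probability at most $(w+1)2^{-w}$.

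With each outcome of $\mathcal M$, associate the equivalence oracle that gives the scripted answer whenever it is defined and correct. In all other cases, this oracle truthfully returns "yes" or some minimal counterexample.

Fix the random bits of the algorithm. In a *scripted run*, each large membership query receives an arbitrary verdict and all other queries are answered by the script. The run is cut off when (a), (b), or (c) occurs. If it produces an output before being cut off, we also apply the script to that output. There are at most $2^d$ scripted runs. They do not depend on $\mathcal M$, and each involves at most $q+1$ scripted answers. The probability that any of these answers is incorrect is therefore at most

$$2^d(q+1)(w+1)2^{-w}<1/2.$$

On the other hand, the algorithm succeeds with probability at least $1/2$ over $\mathcal M$ and its own random bits. So there is a choice of both for which it succeeds and all these scripted answers are correct. For this choice, the real run begins with one of the scripted runs, namely the one that gives true verdicts on the large queries. That scripted run cannot be infinite, since the algorithm halts. It cannot end with an output before being cut off, since the script would refute that output. Hence it is cut off by (a), (b), or (c). Until then, all counterexamples are scripted, and so they are $n^2$-bounded. □

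PROOF OF THEOREM A. Given $n$ and $w$, put

$$k=\Big\lfloor\sqrt{n/(c_0w^3\log n)}\Big\rfloor.$$

In both parts below, $w=O(n^{1/7})$. For large $n$, we then have $k\ge\max(10,w)$ and $c_0w^3k^2\log k\le n$. A large membership query has size greater than

$$\frac{k^4}{4}=\Omega\Big(\frac{n^2}{w^6\log^2n}\Big).$$

(1) Since `alg` is efficient, there is a polynomial $\tau$ such that it takes at most $\tau(n)$ steps as long as all counterexamples are $n^2$-bounded. Take $d=0$, $q=\tau(n)$, and $w=O(\log n)$ large enough that $2^w>2(q+1)(w+1)$. Events (b) and (c) each require more than $\tau(n)$ steps. So the first event in the run given by Theorem 4.1 is (a), and `alg` asks a query of size $\Omega(n^2/\log^8n)$.

(2) Take $d=\lceil n^{\epsilon/7}\rceil$, $q=2^d$, and $w=3d$. For large $n$, the conditions of Theorem 4.1 hold, and large queries have size $\Omega(n^{2-6\epsilon/7}/\log^2n)$, which exceeds $n^{2-\epsilon}$. Event (a) gives the first alternative. Events (b) and (c) each require at least $2^d$ steps and give the second. □

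## 5. HARDNESS OF LEARNING WITH FEW EQUIVALENCE QUERIES

We now prove Theorem B. In this section a hypothesis may be any set of data examples, and counterexamples need not be minimal.

**THEOREM 5.1.** *Let $L\ge n\ge32$ be integers, and suppose that*

$$e=\Big\lfloor\frac{n-2}{60\lceil\log L\rceil^2}\Big\rfloor\ \ge\ 1.$$

*Every exact learning algorithm for the single-constraint mappings in $\mathrm{GAV}(\mathbf S,\mathbf T)$ has a run on input $n$ in which it*

- *(a) asks $e$ equivalence queries, or*
- *(b) asks more than $L$ membership queries, or*
- *(c) asks a membership query whose source instance has more than $L$ values.*

*All counterexamples received before the first of these events are $n$-bounded.*

The proof uses a simpler lock that has only one key. Let $k=2\lceil\log L\rceil$, so that $k\ge10$ and $L\le2^{k/2}$. For a tournament $T$ with $k$ vertices, let $D_T=(T\Rightarrow K_3)$.

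Define a random digraph $P$ as follows. Start with $k$ disjoint edges $\{a_{l,0},a_{l,1}\}$, for $l\in[k]$. Then, $4k$ times independently, choose $\beta\in\{0,1\}^k$ uniformly and add a *probe for $\beta$*, that is, a new vertex with an edge to $a_{l,\beta_l}$ for each $l$. Let $P_T=(T\Rightarrow P)$.

The digraph $P$ has no triangle. It maps to $K_3$ by sending all $a_{l,0}$ to $1$, all $a_{l,1}$ to $2$, and all probes to $3$. Thus $P_T\to D_T$. Conversely, $D_T\not\to P_T$, because $P_T$ is loopless and has no $k+3$ pairwise adjacent vertices. Both $P_T$ and $D_T$ have at most $7k$ vertices and at most $15k^2$ arcs.

**LEMMA 5.2.** *Let $X$ be a fixed digraph with at most $2^{k/2}$ vertices such that $D_T\not\to X$. Then $\Pr[P_T\to X]\le2^{-k^2/2}$.*

PROOF. Without its probes, $P_T$ has $3k$ vertices, and so it has at most $2^{3k^2/2}$ homomorphisms $g$ to $X$. Fix one of them.

Suppose that a vertex $x$ could serve as the image of probes for two different strings, say differing in bit $l$. Then $x$, $g(a_{l,0})$, and $g(a_{l,1})$ would be pairwise joined by edges, and each would have an arc from every vertex of $g(T)$. This would give $D_T\to X$. Hence $g$ extends to a probe for at most $2^{k/2}$ of the $2^k$ strings.

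So $g$ extends to all $4k$ probes with probability at most $(2^{-k/2})^{4k}=2^{-2k^2}$. A union bound over $g$ gives the result. □

PROOF OF THEOREM 5.1. Choose pairwise non-isomorphic tournaments $T_1,\dots,T_e$ with $k$ vertices, which is possible since $e\le L\le2^k$. Write $D_j$ and $P_j$ for the corresponding digraphs, with the $P_j$ chosen independently. The vertices of $D_j$ that lie on no edge induce $T_j$. By Lemma 3.1(2), $D_i\not\to D_j$ for $i\ne j$.

The goal is the single constraint $\rho(P_1\oplus\dots\oplus P_e)$. Its size is at most $15k^2e+2\le n$. Put $\delta=2^{-k^2/2}$.

We describe a script that discloses at most one $P_j$ per equivalence query. Fix the random bits of the algorithm, and suppose that $i<e$ equivalence queries have been answered. The script maintains the invariant that all answers so far depend only on $P_1,\dots,P_i$. The probabilities below are conditional on these digraphs, which determine the next query.

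*Membership queries.* For a query $(I,J)$ in which $I$ has at most $L$ values, give the verdict "fires" exactly when all of $P_1,\dots,P_i,D_{i+1},\dots,D_e$ map to $\mathrm{gr}(I)$. This verdict is correct if they all map, and also if some $P_j$ with $j\le i$ does not. In the remaining case, fix $j>i$ with $D_j\not\to\mathrm{gr}(I)$. The verdict is then incorrect only if $P_j\to\mathrm{gr}(I)$, which has probability at most $\delta$ by Lemma 5.2.

*Equivalence queries.* For each possible outcome $P'$ of $P_{i+1}$, let

$$W(P')=P_1\oplus\dots\oplus P_i\oplus P'\oplus D_{i+2}\oplus\dots\oplus D_e.$$

This digraph has at most $n$ arcs and at most $7ke\le L$ vertices. The connected digraph $D_{i+1}$ does not map to it: it does not map to $P'$, and every other summand maps to some $D_j$ with $j\ne i+1$. We distinguish two cases.

1. The hypothesis classifies $(\widehat{W(P')},\emptyset)$ as negative for some $P'$. Return the first such example, in a fixed order. It fails to be a counterexample only if the goal fires on it, which requires $P_{i+1}\to W(P')$. This has probability at most $\delta$.
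2. The hypothesis classifies all these examples as positive. Return $(\widehat{W(P_{i+1})},\emptyset)$. The goal fires on this instance, so the answer is a counterexample.

In both cases the answer depends only on $P_1,\dots,P_{i+1}$, so the invariant is preserved.

Cut off the scripted run when (a), (b), or (c) occurs. If it produces an output earlier, treat the output as one more equivalence query; this is possible because fewer than $e$ have been answered. There are at most $L+e\le2L$ scripted answers, so the probability that any is incorrect is at most $2L\delta<1/2$.

As in the proof of Theorem 4.1, use the oracle that follows the script whenever the script is correct. There is a choice of goal and random bits for which the algorithm succeeds and all scripted answers are correct. The corresponding scripted run must be cut off, and all counterexamples before that point are $n$-bounded. □

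PROOF OF THEOREM B. Let $L\ge n$ be a polynomial in $n$ that bounds the number of steps of the algorithm as long as all counterexamples are $n$-bounded. Then neither (b) nor (c) can be the first event in Theorem 5.1. So the algorithm asks $e=\Omega(n/\log^2n)$ equivalence queries. □

## 6. VARIATIONS

### 6.1 Single-constraint hypotheses

Suppose that the goal has one constraint. Then every constraint that the algorithm of [11] adds, after the first, is obtained from a product with the previous one and implies it. So the algorithm needs to keep only the latest constraint. Given minimal counterexamples, it learns efficiently with single-constraint hypotheses of size at most $n$ and membership queries of size at most $n^2$. Theorem C shows that a limit lower by a factor of $O(\log^2n)$ already forces $2^{\Omega(\sqrt{n\log n})}$ queries.

PROOF OF THEOREM C. By Lemma 3.3, we can choose $k=\Theta(\sqrt{n/\log n})$ so that $\rho(Q_T)$ always has size at most $n$, where $T$ is a fixed tournament with $k$ vertices. This constraint is the goal. Choose $c$ so that $cn^2/\log^2n\le k^4/4$ for large $n$.

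The script gives the verdict "fires" on $I$ exactly when $\mathrm{gr}(I)$ is not $T$-keyless. By Lemmas 3.3 and 3.5(2), this is incorrect with probability at most $k^{-k}$.

Now let $\mathcal H$ be a hypothesis. If $\mathcal H$ does not fire on $\widehat K$ for one of the two keys $K$, the script returns $(\widehat K,\emptyset)$. By Lemmas 3.2, 3.3, and 3.5(1), this is always a minimal counterexample.

Otherwise, the left-hand side $I_0$ of the only constraint of $\mathcal H$ maps to both $\widehat{A_T}$ and $\widehat{B_T}$. Since neither key maps to the other, $\mathrm{gr}(I_0)$ is $T$-keyless. It has at most $k^4/4$ arcs, so the goal fires on $I_0$ with probability at most $k^{-k}$. The script returns $(I,\emptyset)$, where $I$ is a minimal subinstance of $I_0$ on which $\mathcal H$ fires. This is a minimal counterexample whenever the goal does not fire on $I_0$.

The script does not depend on the goal. By the argument of Theorem 4.1, some run asks more than $q$ queries whenever $(q+1)k^{-k}<1/2$. Finally, $k^k=2^{\Theta(\sqrt{n\log n})}$. □

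### 6.2 Universal examples

A *labeling query* [11, Section 6.2] submits a source instance and receives its canonical universal solution. It models running the data exchange code on a test database. For our goals, the answer to such a query is determined by the verdict on whether the goal fires (Section 3.1), and all our scripts were stated in terms of these verdicts. Theorems A, B, and C therefore hold, with the same proofs, when labeling queries replace membership queries.

### 6.3 Counting values instead of facts

One may also measure a goal by its total number $v$ of variables, and a query by the number of values in its source instance. The proof of Proposition 2.1 shows that $v^2$ values suffice when counterexamples are minimal.

This exponent is optimal as well. The goal used for Theorem A(1) has $v=O(w^3k\log k)$ variables, with $w=O(\log v)$ and $k\le v$. A digraph with more than $k^4/4$ arcs has more than $k^2/2$ vertices. Hence every efficient learner with GAV hypotheses asks, for goals with arbitrarily large $v$, a membership query with $\Omega(v^2/\log^8v)$ values.

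## 7. CONCLUDING REMARKS

Over every non-unary source schema, the algorithm of ten Cate, Dalmau, and Kolaitis is optimal among efficient learners with GAV hypotheses in two respects, up to polylogarithmic factors: the size of its membership queries and the number of its equivalence queries.

Several questions remain. We have not determined the exact logarithmic factors, nor whether the sharper transition of Theorem C persists when hypotheses may have many constraints. Our goals contain large cliques, so the results do not apply to the c-acyclic mappings considered in [11], for which smaller tests might suffice. Finally, GAV mappings are efficiently PAC learnable with membership queries [12], and we do not know whether nearly quadratic queries are necessary in that model.
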